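# Exact Controllability of the Nonhomogeneous Kirchhoff Membrane without the Geometric Control Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the open sets $\omega$ from which the Kirchhoff equation $y_{tt}-(u(x)+b\|\nabla y\|^2)\Delta y=f+h$ is exactly controllable. The equation is posed on a flat two-dimensional torus, or on a rectangle with Dirichlet conditions, which is unfolded to a torus by reflection. The coefficient $u>0$ is smooth on the torus, $b>0$ is constant, $f$ is a stationary $L^2$ load, and the control $h$ is compactly supported in $\omega$. We call a closed straight strip a *ridge* if the outward normal derivative of $u$ is nonpositive on its boundary. If $\omega$ meets every ridge, then any two states in $H^2\times H^1$ that satisfy the boundary conditions can be joined in any positive time. Otherwise only a meagre set of states can be steered to a given target, however much time is allowed.

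For constant $u$ the criterion is the geometric control condition, but in general it is much weaker. We give explicit coefficients, arbitrarily close to a constant, for which the torus is exactly controllable from every nonempty open set, and others for which a square is exactly controllable from arbitrarily small neighborhoods of two opposite corners.

**Keywords.** Kirchhoff equation, nonlocal equation, nonhomogeneous material, exact controllability, geometric control condition

**AMS subject classifications.** 93B05, 93C20, 35L72, 35R09, 74K15

## 1 Introduction

This paper is concerned with the controlled Kirchhoff equation

$$
y_{tt}-\bigl(u(x)+b\,\|\nabla y\|_{L^2(\Omega)}^2\bigr)\Delta y=f(x)+h(x,t)\quad\text{in }\Omega\times(0,T). \tag{1.1}
$$

The domain $\Omega$ is a flat two-dimensional torus or a rectangle, and on the rectangle we impose $y=0$ on $\partial\Omega$. The positive function $u$ describes a nonhomogeneous material, $b$ is a positive constant, and the control $h$ acts in an open set $\omega$. Precise hypotheses are listed in Section 2.

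The stationary equation with variable coefficients was studied in [9]. Delgado, Figueiredo, Gayte and Morales-Rodrigo [8] and Hashemi, Herzog and Surowiec [11] treated $u$ as a design variable and optimized the steady state. The time-dependent model motivates [11], where its lack of variational structure for variable coefficients is noted as a difficulty. We ask how the design $u$ affects the controllability of this model. The effect turns out to be decisive, because the geometry of wave propagation changes with the tension when $u/b$ is not constant.

For the linear wave equation, exact controllability is governed by the geometric control condition of Rauch and Taylor [17] and Bardos, Lebeau and Rauch [4]: every ray must meet $\omega$. A ray that stays away from $\overline\omega$ rules it out. Every metric on a torus has a closed geodesic, so no smooth stationary wave speed gives exact controllability from all open sets. Trapped rays can be caught by moving the control region; see Le Rousseau, Lebeau, Terpolilli and Trélat [13] and Letrouit [14]. Arbitrary fixed regions are known to suffice for plate and Schrödinger equations on rectangles and tori [12, 1].

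For quasilinear hyperbolic equations with local nonlinearities, controllability near equilibria was established in [15, 20]. For the Kirchhoff equation the local Cauchy theory is classical [3], but solvability on a prescribed time interval cannot be taken for granted. Ghisi and Gobbino [10] construct blow-up for a forced equation with a specially designed nonlinearity. Our theorem includes the existence of the controlled solution.

The main result, Theorem 2.4, replaces rays by ridges of $u$. Equation (1.1) is exactly controllable for data of any size, and in any time, if and only if $\omega$ meets every ridge. For example, on $\mathbb R^2/2\pi\mathbb Z^2$ the coefficient

$$
u=1+\gamma\Bigl(\frac{\cos 4x_1}{4}+\frac{\cos(4x_1+x_2)}{\sqrt{17}}+\frac{\cos(4x_1+4x_2)}{4\sqrt2}\Bigr),\qquad 0<|\gamma|\le1, \tag{1.2}
$$

gives exact controllability from every nonempty open set. For $\gamma=0$, a small disk does not suffice in any time.

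The mechanism is as follows. By raising a bump inside $\omega$, the control can prescribe $\sigma(t)=\|\nabla y(t)\|^2$, and hence change the wave speed $(u+b\sigma)^{1/2}$ everywhere. When $\sigma$ is very large, rays are fast and almost straight. A brief drop of $\sigma$ deflects them in the direction of $-\nabla u$. We construct one finite sequence of such pulses that sends all rays into $\omega$. The gaps between the pulses decrease rapidly, which turns the second-order ray dynamics into a first-order recursion on an interval. Monotonicity then shows that ridges are the only obstruction.

The ridge criterion and this steering of rays are the main contributions. The other tools have classical sources:

- Passing through a large auxiliary trajectory is in the spirit of Coron's return method [6].
- Damping a solution before controlling it exactly is a standard strategy; see [7].
- The reduction to transversal dynamics along rational directions is familiar from the Schrödinger equation on tori [1, 5].
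- We also use the Liouville transformation, Egorov's theorem and Ważewski's argument [19].

Section 2 states the main theorem, and Section 3 constructs the pulses. Section 4 treats the linear equation with prescribed tension. Sufficiency and necessity of the criterion are proved in Sections 5 and 6. Section 7 gives the examples and shows that controllable designs are dense in the $H^1$-norm, which is the norm used for the design cost in [11].

## 2 Control Problem: Setting and Main Result

The following hypotheses are in force throughout.

**Assumption 2.1.** We have $b\in(0,\infty)$ and $f\in L^2(\Omega)$, and one of the following holds.

- **(P)** $\Omega=\mathbb T=\mathbb R^2/\Gamma$ for a lattice $\Gamma$, the function $u\in C^\infty(\mathbb T)$ is positive, and $\omega\subset\mathbb T$ is nonempty and open.
- **(D)** $\Omega=(0,l_1)\times(0,l_2)$ with Dirichlet conditions, and $\omega$ is a nonempty relatively open subset of $\overline\Omega$. The extension of $u$ by even reflection is smooth and positive on $\mathbb T=\mathbb R^2/\Gamma$, where $\Gamma=2l_1\mathbb Z\times2l_2\mathbb Z$.

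In case (D) we reflect $\omega$ to an open subset of $\mathbb T$, again called $\omega$, and extend $y,f,h$ to be odd in $x_1$ and in $x_2$. For $k\in\mathbb Z$, let $\mathcal H^k$ be the real space $H^k(\mathbb T)$ in case (P), and its subspace of elements that are odd in both variables in case (D). We set

$$
X_k=\mathcal H^{k+1}\times\mathcal H^k,\qquad X=X_1 .
$$

In case (D), $X$ is the usual space $(H^2(\Omega)\cap H^1_0(\Omega))\times H^1_0(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathbb T)$. After multiplying $y,f,h$ by a constant, (1.1) becomes

$$
y_{tt}=(u+\|\nabla y\|^2)\Delta y+f+h\quad\text{on }\mathbb T\times(0,T). \tag{2.1}
$$

**Definition 2.2.** A control is *admissible* if it belongs to $L^2(0,T;\mathcal H^1)$ and vanishes outside a compact subset of $\omega$. A *trajectory* is a function $y$ with $(y,y_t)\in C([0,T];X)$ that solves (2.1) for some admissible control. It *steers* $(y,y_t)(0)$ to $(y,y_t)(T)$.

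Trajectories can be concatenated and reversed in time. The initial state and the control determine the trajectory, by the energy estimate in $X_0$ for the difference of two solutions. If $(z,z_t)\in C([0,T];X)$ and $z_{tt}\in L^2(0,T;\mathcal H^0)$, then mollification in time shows that $\|\nabla z\|^2\in H^2(0,T)$, with

$$
\frac{d^2}{dt^2}\|\nabla z\|^2=2\|\nabla z_t\|^2-2(\Delta z,z_{tt}). \tag{2.2}
$$

A unit vector $e$ is *rational* if $\lambda e\in\Gamma$ for some $\lambda>0$. We denote the least such $\lambda$ by $\lambda_e$, and the rotation of $e$ by a right angle by $e^\perp$.

**Definition 2.3.** Let $e$ be rational and $q_a\le q_b$. The image in $\mathbb T$ of the strip

$$
\{\theta e+qe^\perp:\ \theta\in\mathbb R,\ q_a\le q\le q_b\}
$$

is a *ridge* of $u$ if

$$
e^\perp\cdot\nabla u(\theta e+q_ae^\perp)\ \ge\ 0\ \ge\ e^\perp\cdot\nabla u(\theta e+q_be^\perp)\quad\text{for all }\theta\in\mathbb R .
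$$

For $q_a=q_b$, a ridge is a closed line on which the normal derivative of $u$ vanishes.

**Theorem 2.4.** Under Assumption 2.1, the following statements are equivalent.

1. The set $\omega$ meets every ridge of $u$.
2. For every $T>0$ and all $Y^0,Y^1\in X$, some trajectory on $[0,T]$ steers $Y^0$ to $Y^1$.
3. For some $Y^1\in X$, the set of states that can be steered to $Y^1$ in finite time is not meagre in $X$.

We call statement (1) the *ridge condition*. If $u$ is constant, every closed line is a ridge. All other lines are dense, so the ridge condition is then the geometric control condition. In case (D) the four sides are always ridges.

The implication (2)⇒(3) is Baire's theorem. We prove (1)⇒(2) in Sections 3–5 and (3)⇒(1) in Section 6.

## 3 Steering of Rays

For a positive coefficient $\mu(x,t)$, put $c=\sqrt\mu$. The *rays* of $\mu$ are the solutions $(x,\nu)\in\mathbb T\times S^1$ of

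$$
x'=c\,\nu,\qquad \nu'=-\nabla c+(\nu\cdot\nabla c)\,\nu . \tag{3.1}
$$

This is the Hamiltonian flow of $c(x,t)|\xi|$, written for $\nu=\xi/|\xi|$.

If $\sigma=\|\nabla y\|^2$ is prescribed, the change of time $d\tau=\sigma^{1/2}dt$ turns the coefficient $u+\sigma$ into

$$
\mu=1+\varepsilon(\tau)u(x),\qquad \varepsilon=1/\sigma .
$$

The elapsed physical time is $\int\varepsilon^{1/2}d\tau$. In this section we assume the ridge condition. We construct a function $\varepsilon$ for which this integral is small and every ray meets $\omega$.

### 3.1 A Scalar Recursion

For rational $e$, define

$$
F_e(\theta,q)=-\tfrac12\,e^\perp\cdot\nabla u(\theta e+qe^\perp).
$$

This function is $\lambda_e$-periodic in $\theta$. Numbers $q_a\le q_b$ define a ridge exactly when $F_e(\cdot,q_a)\le0\le F_e(\cdot,q_b)$.

**Lemma 3.1.** Let $e$ be rational and let $J=[q^-,q^+]$, possibly a single point. Suppose that no pair $q_a\le q_b$ in $J$ defines a ridge. Then there are $\delta_1,\dots,\delta_n>0$ and $\theta_1,\dots,\theta_n\in\mathbb R$ such that the recursion

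$$
q_{j+1}=q_j+\delta_jF_e(\theta_j,q_j),\qquad 1\le j\le n,
$$

has no solution with $q_1,\dots,q_{n+1}\in J$.

*Proof.* Fix $\delta>0$ so small that all the maps $g_\theta(q)=q+\delta F_e(\theta,q)$ are increasing.

Suppose that $\max_\theta F_e(\theta,\cdot)>0$ on a compact interval $[s,s']$. This maximum then has a positive lower bound there. Start from $s$ and repeatedly apply a map $g_\theta$ that moves the current point farthest to the right. After finitely many steps we obtain a composition $g$ with $g(s)>s'$. By monotonicity,

$$
g(q)>s'\quad\text{for all }q\ge s. \tag{3.2}
$$

The symmetric statement holds if $\min_\theta F_e(\theta,\cdot)<0$ on $[s,s']$.

Let $E=\{q\in J:F_e(\cdot,q)\le0\}$. If $E$ is empty, we apply (3.2) to $J$ and are done. Otherwise let $q_*=\min E$. By hypothesis, $\min_\theta F_e(\theta,\cdot)<0$ on $[q_*,q^+]$. In particular there are $\theta_*$ and $\eta>0$ with $F_e(\theta_*,\cdot)\le-\eta$ on $[q_*-\eta,q_*]$. We apply three groups of maps in succession.

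*Step (1):* Apply a composition that maps $(-\infty,q^+]$ into $(-\infty,q_*)$. Since $q_*\in E$, every $g_\theta$ maps $(-\infty,q_*]$ into itself.

*Step (2):* If $q_*-\eta\ge q^-$, apply the composition given by (3.2) for the interval $[q^-,q_*-\eta]$, which is disjoint from $E$. In either case, an orbit that has stayed in $J$ now lies in $[q_*-\eta,q_*]$.

*Step (3):* Make a last step with $\theta_n=\theta_*$ and $\delta_n=(q^+-q^-+1)/\eta$. It takes every remaining orbit out of $J$. ∎

### 3.2 Construction of the Pulses

Consider the compact set of trapped straight lines

$$
\mathcal K=\{(x,e)\in\mathbb T\times S^1:\ (x+\mathbb Re)\cap\omega=\emptyset\}.
$$

Half-lines of irrational direction are dense. Neighboring lifts of a line of rational direction $e$ have distance $|\mathbb T|/\lambda_e$. Since $\omega$ contains a disk, only finitely many directions occur in $\mathcal K$, and all are rational.

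For such a direction, the set

$$
Q_e=\{q\in\mathbb R:(qe^\perp+\mathbb Re)\cap\omega=\emptyset\}
$$

is closed, periodic and different from $\mathbb R$. Given $(x,e)\in\mathcal K$, lift $x$ to the plane and let $J(x,e)$ be the connected component of $Q_e$ containing $x\cdot e^\perp$. It is a compact interval.

We call a finite list $(\delta_j,\vartheta_j)$, with $\delta_j>0$, *effective* for $(x,e)$ if the recursion

$$
q_{j+1}=q_j+\delta_jF_e(x\cdot e+\vartheta_j,\,q_j) \tag{3.3}
$$

has no solution that stays in $J(x,e)$. This notion does not depend on the lift. By the ridge condition and Lemma 3.1, every point of $\mathcal K$ has an effective list.

By compactness, (3.3) still has no such solution if $x\cdot e$ is changed slightly and $J(x,e)$ is replaced by a slightly larger interval. The endpoints of the larger interval can be chosen outside $Q_e$, and it then contains $J(x',e)$ for all nearby $(x',e)\in\mathcal K$. Thus a list is effective on a relatively open subset of $\mathcal K$, and finitely many lists suffice for all of $\mathcal K$.

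We concatenate these lists and obtain $(\delta_j,\vartheta_j,\lambda_j)_{j=1}^n$, where $\lambda_j$ is the period $\lambda_e$ of the direction to which entry $j$ belongs. If $\mathcal K$ is empty, we take the single entry $(1,0,1)$. These data are now fixed.

**Definition 3.2.** Let $0<w\le1/2$. Given times $0=\tau_0<\dots<\tau_{n+1}$, put

$$
D_j=\tau_{j+1}-\tau_j\ \ (0\le j\le n),\qquad m_j=\frac{\delta_j}{D_j}\ \ (1\le j\le n),\qquad m_0=\sum_{j=1}^nm_j .
$$

The times form a *$w$-schedule* if $m_0\le w^2$ and

$$
\tau_j\equiv\vartheta_j \pmod{\lambda_j},\qquad D_j\le wD_{j-1}\qquad(1\le j\le n).
$$

The associated *profile* on $[0,\infty)$ is

$$
\varepsilon(\tau)=\sum_{j=0}^nm_j\,\rho_w(\tau-\tau_j),\qquad \rho_w(s)=\frac{2w^3}{\pi(w^2+s^2)^2}.
$$

For every $w$ there are $w$-schedules with arbitrarily small $m_0$. Start from the gaps $D(w/2)^j$ with $D$ large, and shift each of $\tau_1,\dots,\tau_n$ by at most the corresponding $\lambda_j$.

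Note that $\int_{\mathbb R}\rho_w=1$. Moreover, $(\rho_w'/\rho_w)^2+|\rho_w''|/\rho_w\le 40/(w^2+s^2)$, so that

$$
\Bigl(\frac{\varepsilon'}{\varepsilon}\Bigr)^2+\frac{|\varepsilon''|}{\varepsilon}\le \sum_{j=0}^n\frac{40}{w^2+(\tau-\tau_j)^2}.
$$

Put $r=\varepsilon^{-1/4}$ and $\kappa=r''/r=\frac5{16}(\varepsilon'/\varepsilon)^2-\frac14\varepsilon''/\varepsilon$. Then $\varepsilon\le1$, and

$$
\begin{gathered}
\sup\varepsilon\le2\varepsilon(0)\le Cm_0,\qquad \int_0^\infty|\varepsilon'|\le Cm_0,\qquad\int_0^\infty\varepsilon^{1/2}\le Cm_0^{1/2},\\
\sup\frac{|r'|}{r}+\sup|\kappa|+\int_0^\infty|\kappa|\le C .
\end{gathered} \tag{3.4}
$$

Here $C$ depends on $w$ and $n$, but not on the schedule.

**Proposition 3.3.** Under the ridge condition there is $w\in(0,1/2]$ such that, for every $w$-schedule, every ray of $1+\varepsilon u$ on $[0,\infty)$ meets $\omega$.

*Proof.* Otherwise there are a sequence $w\to0$, corresponding schedules, and rays $(x,\nu)$ that never meet $\omega$. We lift the rays to the plane and may assume that $x(0)\to x_0$ and $\nu(0)\to e$. All limits below refer to this sequence, and constants are independent of $w$.

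*Step (1): The rays stay near one strip.* By (3.1),

$$
|x'-\nu|\le C\varepsilon,\qquad \nu'=\varepsilon G,\qquad G=-\frac{\nabla u-(\nu\cdot\nabla u)\nu}{2c},
$$

and $G$ is bounded. We have $\int\varepsilon\le2w^2$ and $\sup\varepsilon\le Cw$. Hence $\nu\to e$ and $x'\to e$ uniformly on $[0,\infty)$. The half-line $x_0+[0,\infty)e$ avoids the open set $\omega$. It is therefore periodic, and $(x_0,e)\in\mathcal K$.

Let $q=x\cdot e^\perp$ and $J=J(x_0,e)$. If $\bar q\notin Q_e$, the line $\bar qe^\perp+\mathbb Re$ passes periodically through the center of a disk in $\omega$. A curve that starts on this line, with velocity sufficiently close to $e$, enters that disk within time $\lambda_e$. So for small $w$, the function $q$ never takes the value $\bar q$. There are such values $\bar q$ arbitrarily close to both ends of $J$, and thus

$$
\sup_{\tau\ge0}\operatorname{dist}(q(\tau),J)\to0. \tag{3.5}
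$$

*Step (2): The transversal motion.* Define

$$
V_j=\int_0^\infty\rho_w(s-\tau_j)G(s)\,ds,\qquad \tilde\nu(\tau)=\nu(0)+\sum_{0\le j\le n,\ \tau_j\le\tau}m_jV_j .
$$

Then $|\nu(\tau)-\tilde\nu(\tau)|\le C\sum_jm_j\int_{|s|\ge|\tau-\tau_j|}\rho_w(s)\,ds$. Since $\int|s|\rho_w(s)\,ds\le Cw$, it follows that

$$
\int_0^\infty\bigl(|\nu-\tilde\nu|+|x'-\tilde\nu|\bigr)d\tau\le Cm_0\to0. \tag{3.6}
$$

Write $q_j=q(\tau_j)$ and $p_j=\tilde\nu(\tau_j)\cdot e^\perp$. By (3.6),

$$
q_{j+1}-q_j=D_jp_j+o(1)\qquad(0\le j\le n),
$$

so (3.5) gives $D_j|p_j|\le C$. We also have $p_j=p_{j-1}+m_jV_j\cdot e^\perp$ and $D_j\le wD_{j-1}$. Therefore

$$
q_{j+1}-q_j=\delta_j\,V_j\cdot e^\perp+o(1)\qquad(1\le j\le n). \tag{3.7}
$$

*Step (3): The longitudinal motion.* We have $|x'\cdot e-1|\le C\varepsilon+(\nu\cdot e^\perp)^2$. By (3.6),

$$
\int_0^{\tau_{n+1}}(\nu\cdot e^\perp)^2\,d\tau\le\sup|\nu\cdot e^\perp|\Bigl(\sum_{j=0}^nD_j|p_j|+o(1)\Bigr)\to0 .
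$$

Consequently $x(\tau_j)\cdot e=x_0\cdot e+\tau_j+o(1)$.

*Step (4): Passage to the limit.* The kernels $\rho_w$ concentrate at zero, $\tau_1\to\infty$, and $c\to1$, $\nu\to e$ uniformly. Thus for $1\le j\le n$,

$$
V_j\cdot e^\perp=-\tfrac12e^\perp\cdot\nabla u(x(\tau_j))+o(1)=F_e(x_0\cdot e+\tau_j,\,q_j)+o(1).
$$

Consider the indices of a list that is effective for $(x_0,e)$. For them we may replace $\tau_j$ by $\vartheta_j$, by periodicity. Along a subsequence the $q_j$ converge. By (3.5) and (3.7), their limits lie in $J$ and solve (3.3). This contradicts effectiveness. ∎

## 4 The Linear Equation with Prescribed Tension

Fix a nonnegative function $\chi\in C_c^\infty(\omega)$ that is not identically zero. In case (D) we take it even in both variables. The symmetric operator

$$
\mathcal L=\Delta-\chi
$$

is negative definite and maps $\mathcal H^{k+2}$ isomorphically onto $\mathcal H^k$. Replacing $\Delta$ by $\mathcal L$ only changes the control.

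In this section $\mu=\alpha_0(t)+\alpha_1(t)u(x)$, where $\alpha_0,\alpha_1$ are nonnegative Lipschitz functions on an interval $I$.

### 4.1 Energy Estimates

For $U=(z,v)$, a scalar function $\kappa$ and $\iota\in\{0,1\}$, consider

$$
U'=\mathcal A(t)U+(0,\kappa(t)z)+\mathcal F,\qquad \mathcal A(t)U=(v,\ \mu\mathcal Lz-\iota\chi v). \tag{4.1}
$$

**Lemma 4.1.** Let $k\in\mathbb Z$ and $\mathcal F\in L^1(I;X_k)$, and suppose that

$$
K^{-1}\le\alpha_0+\alpha_1\le K,\qquad \int_I\bigl(|\alpha_0'|+|\alpha_1'|+|\kappa|\bigr)\le K .
$$

1. For every $U(s)\in X_k$, equation (4.1) has a unique solution in $C(I;X_k)$. It satisfies
$$
\|U(t)\|_{X_k}\le C\Bigl(\|U(s)\|_{X_k}+\Bigl|\int_s^t\|\mathcal F\|_{X_k}\Bigr|\Bigr)
$$
for $t\ge s$, and also for $t\le s$ if $\iota=0$. The constant depends on $K,k,u,\chi$, but not on $I$.
2. If $I=[0,\infty)$, $k=1$, $\iota=1$, $\alpha_0=1$ and $\alpha_1\in L^1(I)$, then $U(t)\to0$ in $X$ as $t\to\infty$.

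*Proof.* Existence and uniqueness are standard for wave equations whose coefficients are Lipschitz in $t$ and smooth in $x$. By density it suffices to prove the estimate for solutions that are smooth in $x$.

The norms defined by $\|U\|_t^2=(-\mathcal Lz,z)+(v/\mu,v)$ are uniformly equivalent to the norm of $X_0$. With respect to $\|\cdot\|_t$, the operator $\mathcal A(t)$ is dissipative, and it is skew-adjoint if $\iota=0$. It is an isomorphism $X_{l+1}\to X_l$ for every $l$, uniformly in $t$, and its time derivative has norm at most $C(|\alpha_0'|+|\alpha_1'|)$. Hence $\mathcal E=\|\mathcal A(t)^kU\|_t$ is equivalent to $\|U\|_{X_k}$ and satisfies

$$
\mathcal E'\le C\bigl(|\alpha_0'|+|\alpha_1'|+|\kappa|\bigr)\mathcal E+C\|\mathcal F\|_{X_k}.
$$

For $\iota=0$ the same bound holds for $|\mathcal E'|$. Gronwall's inequality proves (1).

For (2), let $\mathcal A_\infty$ be the operator with $\mu=1$ and $\iota=1$. It is invertible, has compact resolvent, and generates a contraction semigroup on $X_0$. An eigenvector for an imaginary eigenvalue would satisfy $\chi v=\chi z=0$. Then $z$ would be an eigenfunction of $\Delta$, hence a trigonometric polynomial, vanishing on an open set. So there is no spectrum on the imaginary axis, and the semigroup tends strongly to zero [2]. The same then holds on the domain $X$ of $\mathcal A_\infty$.

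By (1) and density we may assume that $U(0)\in X_2$ and $\mathcal F\in L^1(I;X_2)$. Then $U$ is bounded in $X_2$, so $U'-\mathcal A_\infty U\in L^1(I;X)$. Duhamel's formula and dominated convergence give the claim. ∎

The load $f$ only belongs to $\mathcal H^0$. To treat a source $(0,\alpha(t)f)$ in $X$, with $\alpha$ Lipschitz, we subtract

$$
\psi=-\mathcal L^{-1}(\alpha f/\mu)\in\mathcal H^2. \tag{4.2}
$$

The pair $(z-\psi,v)$ then solves (4.1) with the $X$-valued source $\mathcal F=(-\psi',\kappa\psi)$.

### 4.2 Propagation along Rays

We use the standard symbol classes $S^k=S^k_{1,0}$ and the pseudodifferential calculus on $\mathbb T$; see [18]. The next lemma is a form of Egorov's theorem. We include its proof because Section 6 needs constants that involve only two time derivatives of $\mu$.

Let $P=c\,(1-\Delta)^{1/2}$ with $c=\sqrt\mu$. For a real function $z$, put

$$
W=z_t-iPz .
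$$

Then $\|W\|_{H^k}$ is equivalent to $\|(z,z_t)\|_{X_k}$. For a symbol $a$ that vanishes for $|\xi|\le1$, let $a_t$ be its transport from time $0$ to time $t$ by the Hamiltonian flow of $c|\xi|$. Set $A_t=\operatorname{Op}(a_t)$.

**Lemma 4.2.** Let $I=[0,T]$ with $T\le K$. Suppose that $K^{-1}\le\alpha_0+\alpha_1\le K$ and $\sup|\alpha_i'|+\int_I|\alpha_i''|\le K$ for $i=0,1$. Let $(z,z_t)\in C(I;X_k)$ solve $z_{tt}=\mu\Delta z+g$ with $g\in L^1(I;\mathcal H^k)$, and let $a\in S^{k+1}$. Then for all $s,t\in I$,

$$
\|A_tW(t)\|\le C\Bigl(\|A_sW(s)\|+\int_I\|A_{t'}g(t')\|\,dt'+\|g\|_{L^1(I;H^k)}+\sup_I\|W\|_{H^k}\Bigr).
$$

The constant depends only on $K,k,u$ and finitely many seminorms of $a$.

*Proof.* Since $Pz=\frac i2(W-\overline W)$, we have

$$
W_t+iPW=B(W-\overline W)+g,\qquad B=\tfrac i2(\mu\Delta+P^2-i\,\partial_tP)P^{-1}.
$$

The operator $B$ has order zero. Set $Q=-\frac i2BP^{-1}$ and $\widetilde W=W+Q\overline W$. The operators $Q$ and $i(PQ+QP)-B$ have order $-1$. So does $\partial_tQ$, with seminorms that are integrable in time. Therefore

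$$
(\partial_t+iP-B)\widetilde W=g+\tilde g,\qquad \|\tilde g\|_{L^1(I;H^{k+1})}\le C\bigl(\|g\|_{L^1(I;H^k)}+\sup_I\|W\|_{H^k}\bigr).
$$

The symbols $a_t$ are bounded in $S^{k+1}$ and satisfy $\partial_ta_t+\{c|\xi|,a_t\}=0$. Hence $\partial_tA_t+[iP-B,A_t]$ has order $k$, and

$$
(\partial_t+iP-B)A_t\widetilde W=A_tg+A_t\tilde g+\bigl(\partial_tA_t+[iP-B,A_t]\bigr)\widetilde W .
$$

As $P-P^*$ has order zero, the $L^2$ energy estimate applies in both time directions. Finally, $A_tQ$ has order $k$, so we may replace $\widetilde W$ by $W$. ∎

### 4.3 Exact Controllability

**Proposition 4.3.** Assume the ridge condition. Take $w$ from Proposition 3.3, and let $\varepsilon$ and $\kappa$ belong to a $w$-schedule. There are $R_0,C_0>0$ such that every $U^0\in X$ can be steered to zero at time $R_0$ in the equation

$$
Z''=(1+\varepsilon u)\mathcal LZ+\kappa Z+g \tag{4.3}
$$

by an admissible control $g$, with $\sup\|(Z,Z')\|_X\le C_0\|U^0\|_X$.

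*Proof.* By Proposition 3.3 and the compactness of $\mathbb T\times S^1$, there are $R_1>0$ and an open set $\omega_1\Subset\omega$ that every ray visits before time $R_1$. Choose $\chi_1\in C_c^\infty(\omega)$, even in case (D), with $\chi_1=1$ on $\omega_1\cup\operatorname{supp}\chi$.

Let $\mathcal R_R\subset X$ be the space of states that can be steered to zero at time $R$ by controls $\chi_1g_1$ with $g_1\in L^2(0,R;\mathcal H^1)$. It is the range of a bounded operator $g_1\mapsto U^0$, and it increases with $R$.

*Step (1): Observability up to a compact term.* Let $\zeta$ solve (4.3) with $g=0$ and initial state $V^0\in X_0$. Take a finite microlocal partition of unity by symbols $a\in S^0$, so fine that each $a_s$ is supported over a compact subset of $\omega_1$ for all $s$ in some open subinterval of $(0,R_1)$.

We apply Lemma 4.2 with $k=-1$ and source $(\kappa-\mu\chi)\zeta$, where $\mu=1+\varepsilon u$. Integrating in $s$ over these subintervals and summing over the partition gives

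$$
\|V^0\|_{X_0}\le C\|\chi_1W\|_{L^2(0,R_1;L^2)}+C\|V^0\|_{X_{-1}}.
$$

Ellipticity of $\mathcal L$ and the equation imply

$$
\|\chi_1\zeta\|_{H^1}+\|\chi_1\zeta''\|_{H^{-1}}\le C\|\chi_1\mathcal L\zeta\|_{H^{-1}}+C\|\zeta\| .
$$

By the intermediate derivative theorem [16], $L^2(H^1)\cap H^2(H^{-1})$ embeds into $H^1(L^2)$. Thus $\chi_1\zeta'$ is controlled as well, and

$$
\|V^0\|_{X_0}\le C\|\chi_1\mathcal L\zeta\|_{L^2(0,R_1;H^{-1})}+C\|V^0\|_{X_{-1}}. \tag{4.4}
$$

*Step (2): Finite codimension.* The form $\langle Z',\mathcal L\zeta\rangle-\langle\mathcal LZ,\zeta'\rangle$ identifies $X_0$ with the dual of $X$. If $Z$ solves (4.3) with $g=\chi_1g_1$, the time derivative of this form is $\langle g_1,\chi_1\mathcal L\zeta\rangle$. The adjoint of $g_1\mapsto U^0$ is therefore $V^0\mapsto-\chi_1\mathcal L\zeta$.

By (4.4) and the compact embedding $X_0\subset X_{-1}$, the adjoint has closed range and finite-dimensional kernel. Hence $\mathcal R_{R_1}$ is closed and has finite codimension. The spaces $\mathcal R_R$ with $R\ge R_1$ are then closed too, and they are constant from some $R_0$ on.

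*Step (3): Density.* Let $S(\tau,s)$ be the propagator of (4.3) with $g=0$. It is uniformly bounded on $X$, by (3.4) and Lemma 4.1(1). Given $U^0$, let $U$ be the solution with the feedback $g=-\chi Z'$. Then

$$
U^0-S(0,R)U(R)\in\mathcal R_R,
$$

and $U(R)\to0$ by Lemma 4.1(2). So $\mathcal R_{R_0}$ is dense, and hence equal to $X$. The bound follows from the open mapping theorem and Lemma 4.1(1). ∎

## 5 Sufficiency of the Ridge Condition

We first show that the control can impose a prescribed tension. We then combine this with Proposition 4.3.

### 5.1 Realization of a Prescribed Tension

Fix $\phi\in C_c^\infty(\omega)\cap\mathcal H^2$ with $\|\nabla\phi\|=1$, and set

$$
\Pi z=z-(\nabla z,\nabla\phi)\phi=z+(z,\Delta\phi)\phi .
$$

The operator $\Pi$ is bounded on every $\mathcal H^k$, and $\|\nabla\Pi z\|\le\|\nabla z\|$.

A *relaxed trajectory* is a pair $(z,\beta)$ with $(z,z_t)\in C([0,T];X)$ and $\beta\in H^2(0,T)$ such that, for some admissible $g$,

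$$
z_{tt}=(u+\sigma)\mathcal Lz+f+g,\qquad \sigma=\|\nabla\Pi z\|^2+\beta^2. \tag{5.1}
$$

**Lemma 5.1.** If $(z,\beta)$ is a relaxed trajectory, then $y=\Pi z+\beta\phi$ is a trajectory.

*Proof.* By orthogonality, $\|\nabla y\|^2=\sigma$. We have $y=z+\eta\phi$ with $\eta=\beta+(z,\Delta\phi)\in H^2(0,T)$. Hence (2.1) holds with the admissible control

$$
h=g+\eta''\phi-(u+\sigma)(\chi z+\eta\Delta\phi).\qquad∎
$$

Suppose that $\sigma\in H^2(0,T)$ is given, that $z$ solves the linear equation in (5.1), and that

$$
\|\nabla\Pi z\|^2<\sigma\quad\text{on }[0,T]. \tag{5.2}
$$

By (2.2), the function $\beta=(\sigma-\|\nabla\Pi z\|^2)^{1/2}$ belongs to $H^2(0,T)$, so $(z,\beta)$ is a relaxed trajectory. Relaxed trajectories can be concatenated at a time where $\beta>0$ and the values of $z,z_t,\sigma,\sigma_t$ agree.

**Lemma 5.2.** Let $Y=(y^0,v^0)\in X$, $M>\|Y\|_{X_0}$, $\sigma_0>M^2$ and $\sigma_1\in\mathbb R$. There is a relaxed trajectory on an arbitrarily short interval $[0,t_0]$ whose associated trajectory starts at $Y$, and which satisfies

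$$
\beta(t_0)>0,\qquad\sigma(t_0)=\sigma_0,\qquad\sigma_t(t_0)=\sigma_1,\qquad\|(z,z_t)(t_0)\|_{X_0}<M .
$$

*Proof.* We take $g=0$ and $(z,z_t)(0)=Y$.

*Step (1): We make $\beta$ positive.* For $0<\delta\le1$, let $\beta$ be the quadratic polynomial with

$$
\beta(0)=(\nabla y^0,\nabla\phi),\qquad\beta'(0)=(\nabla v^0,\nabla\phi),\qquad\beta(\delta)=1 .
$$

Its supremum norm and variation on $[0,\delta]$ are bounded independently of $\delta$. For $K\delta\le1$, let $\mathcal N$ be the set of nonnegative $K$-Lipschitz functions $N$ on $[0,\delta]$ with $N(0)=\|\nabla\Pi y^0\|^2$. This set is complete in the supremum norm.

Given $N\in\mathcal N$, solve the linear equation in (5.1) with $\sigma=N+\beta^2$. Lemma 4.1 and (4.2) give $\|(z,z_t)\|_X\le C_1$, independently of $K$, $\delta$ and $N$. With $K=2C_1^2$, the function $\widehat N=\|\nabla\Pi z\|^2$ again belongs to $\mathcal N$. The estimate in $X_0$ for the difference of two solutions gives

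$$
\|\widehat N_1-\widehat N_2\|_\infty\le C\delta\|N_1-N_2\|_\infty .
$$

For small $\delta$ there is thus a fixed point, which defines a relaxed trajectory. Its associated trajectory starts at $Y$. Since $(z,z_t)$ moves by $O(\delta)$ in $X_0$, its norm stays below $M$.

*Step (2): We adjust $\sigma$.* Fix such a $\delta$. On $[\delta,\delta+\delta']$, continue $\sigma$ by the cubic Hermite interpolant with final value $\sigma_0$ and final slope $\sigma_1$. In supremum norm and in variation, it differs by $O(\delta')$ from a monotone function joining $\sigma(\delta)$ to $\sigma_0$. Both of these numbers exceed $\|\nabla\Pi z(\delta)\|^2$.

The solution of the linear equation stays bounded in $X$, so it moves by $O(\delta')$ in $X_0$. For small $\delta'$, condition (5.2) holds on this interval and the norm stays below $M$. Take $t_0=\delta+\delta'$. ∎

### 5.2 Proof of (1)⇒(2)

Let $T>0$, $Y^0\in X$ and $Y^1=(y^1,v^1)\in X$ be given. Fix $M$ larger than the $X_0$-norms of both states, and take $w$ from Proposition 3.3. We steer each of

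$$
Y=Y^0\quad\text{and}\quad Y=(y^1,-v^1)
$$

to the same stationary trajectory, in time at most $T/2$. Waiting there and reversing the second path then proves the claim.

*Step (1): Change of variables.* Let $\varepsilon$ be the profile of a $w$-schedule. For $R>0$, define $\varepsilon_R=\varepsilon$ on $[0,R]$ and

$$
\varepsilon_R(R+s)=\varepsilon(R+s-s^2/2)\quad\text{for }0\le s\le1 .
$$

Then $\varepsilon_R\in C^{1,1}$ and $\varepsilon_R'(R+1)=0$. Put $r_R=\varepsilon_R^{-1/4}$ and $\kappa_R=r_R''/r_R$. The bounds (3.4) hold for these functions on $[0,R+1]$, with constants independent of $R$ and of the schedule. We use the Liouville transformation

$$
dt=r_R^{-2}\,d\tau,\qquad\sigma=r_R^4,\qquad z=Z/r_R .
$$

It gives $z_t=r_RZ'-r_R'Z$, and it turns the linear equation in (5.1) into

$$
Z''=(1+\varepsilon_Ru)\mathcal LZ+\kappa_RZ+\varepsilon_R^{3/4}f+\tilde g,\qquad\tilde g=\varepsilon_R^{3/4}g. \tag{5.3}
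$$

Condition (5.2) holds whenever $\|\nabla Z\|<r_R^3$. By (3.4), we have $r_R^3\ge r(0)^3/2$.

*Step (2): Choice of the schedule.* Let $Z_R$ solve (5.3) with $\tilde g=-\chi Z_R'$. Suppose that its initial data correspond to a pair $(z,z_t)$ of $X_0$-norm at most $M$. Since

$$
Z_R(0)=r(0)z,\qquad Z_R'(0)=z_t/r(0)+r'(0)z,
$$

Lemma 4.1(1) with $k=0$ and (3.4) yield

$$
\sup_{[0,R+1]}\|\nabla Z_R\|\le C_*\,r(0). \tag{5.4}
$$

The constant $C_*$ depends on $M$, $f$ and $w$, but not on $R$ or the schedule. Also $r(0)\to\infty$ as $m_0\to0$. We now fix a schedule with $m_0$ so small that

$$
r(0)^4>M^2,\qquad C_*r(0)+1<\tfrac12r(0)^3,\qquad\int_0^\infty\varepsilon^{1/2}+\sup\varepsilon^{1/2}\le \frac T4. \tag{5.5}
$$

*Step (3): Start and damping.* Apply Lemma 5.2 to $Y$, with $t_0\le T/4$ and

$$
\sigma_0=r(0)^4,\qquad\sigma_1=4r(0)^5r'(0).
$$

The resulting pair $(z,z_t)(t_0)$ supplies initial data for $Z_R$ that do not depend on $R$. Put

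$$
\Psi_R=-\mathcal L^{-1}\frac{\varepsilon_R^{3/4}f}{1+\varepsilon_Ru},\qquad d_R=(\Psi_R-Z_R,\,-Z_R')(R+1).
$$

On $[0,R]$, the function $Z_R$ coincides with the damped solution for the untruncated profile $\varepsilon$. After the subtraction (4.2), that solution has a source in $L^1(0,\infty;X)$, so it tends to zero by Lemma 4.1(2). On $[R,R+1]$, the source $(-\Psi_R',\kappa_R\Psi_R)$ tends to zero in $L^1(X)$. Hence Lemma 4.1(1) gives

$$
d_R\to0\quad\text{in }X\text{ as }R\to\infty .
$$

*Step (4): Exact correction.* Let $R\ge R_0$, with $R_0$ from Proposition 4.3. Let $Z^a$ solve (5.3) without load and control, with state $d_R$ at time $R+1$. By Lemma 4.1(1), its state is $O(\|d_R\|_X)$ in $X$ on all of $[0,R+1]$.

Proposition 4.3 provides a controlled solution $Z^b$ without load that has the same initial state as $Z^a$ and vanishes from time $R_0$ on. It is also $O(\|d_R\|_X)$. Both bounds are uniform in $R$. Therefore

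$$
Z=Z_R+Z^a-Z^b
$$

solves (5.3) with an admissible control, has the initial state of $Z_R$, and ends at $(\Psi_R(R+1),0)$. For large $R$, (5.4) and (5.5) imply

$$
\|\nabla Z\|\le C_*r(0)+1<r_R^3 .
$$

We have thus continued the relaxed trajectory, for a physical time of at most $T/4$.

*Step (5): The common endpoint.* At the final time we have

$$
\sigma=\sigma_R:=\frac1{\varepsilon(R+1/2)},\qquad\sigma_t=0,\qquad z=-\mathcal L^{-1}\frac{f}{u+\sigma_R},\qquad z_t=0,\qquad\beta>0 .
$$

These values define a stationary relaxed trajectory, and they do not depend on $Y$. We choose one sufficiently large $R$ for both choices of $Y$ and apply Lemma 5.1. ∎

## 6 Necessity of the Ridge Condition

A ridge traps a ray for every history of the tension. The trapped ray depends on that history, so we then use initial data that oscillate across the whole ridge.

**Lemma 6.1.** Let $\mathcal S$ be a ridge of direction $e$, and let $\sigma\ge0$ be continuous on $[0,T]$. Some ray of $u+\sigma$ with initial direction $e$ stays in $\mathcal S$ during $[0,T]$.

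*Proof.* If $q_a=q_b$, the line itself carries a ray. Let $q_a<q_b$. We work in the plane and extend $\sigma$ by a constant for $t>T$. Put $q=x\cdot e^\perp$ and $p=\nu\cdot e^\perp$. Then

$$
q'=cp,\qquad\text{and}\qquad p'=-\frac{e^\perp\cdot\nabla u}{2c}\quad\text{whenever }p=0 .
$$

Assume first that the inequalities in Definition 2.3 are strict. Consider the rays starting at $(se^\perp,e)$ for $s\in[q_a,q_b]$. When such a ray first touches a boundary line, it immediately leaves the strip through that line. The values of $s$ for which this happens at $q_a$, respectively at $q_b$, therefore form two disjoint relatively open sets. These contain $q_a$ and $q_b$, respectively. By connectedness, some ray never leaves the strip.

In general, replace $u$ near the strip by $u-\eta\,(q-\frac{q_a+q_b}2)^2$ with small $\eta>0$. The inequalities become strict. A subsequential limit of the trapped rays as $\eta\to0$ is the required ray. ∎

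*Proof of (3)⇒(1) in Theorem 2.4.* Suppose that a ridge $\mathcal S$ of direction $e$ is disjoint from $\omega$, and fix $Y^1\in X$. Let $K_\ell$ be compact subsets of $\omega$ whose interiors increase to $\omega$. Let $\mathcal C_\ell$ consist of the states that are steered to $Y^1$ by a trajectory with

$$
T\le \ell,\qquad\sup\|(y,y_t)\|_X\le\ell,\qquad\|h\|_{L^2(0,T;\mathcal H^1)}\le\ell,\qquad h=0\text{ outside }K_\ell .
$$

Every state that can be steered to $Y^1$ belongs to some $\mathcal C_\ell$. It suffices to show that each $\mathcal C_\ell$ is nowhere dense. Assume instead that $\overline{\mathcal C_\ell}$ contains a ball with center $Y^0$.

*Step (1): Oscillating data.* Choose frequencies $k_j$ in the dual lattice with $k_j/j\to e$. In case (P), put $\varphi_j=j^{-1}\cos(k_j\cdot x)$. In case (D), arrange that both components of $k_j$ tend to infinity in modulus, and put

$$
\varphi_j=j^{-1}\sin(k_{j,1}x_1)\sin(k_{j,2}x_2).
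$$

Then $\varphi_j\rightharpoonup0$ in $\mathcal H^1$. For a small fixed $\eta>0$ there are states

$$
Y_j=Y^0+(0,\eta\varphi_j)+o(1)\in\mathcal C_\ell ,
$$

where the error tends to zero in $X$. Let $y_j,h_j,T_j$ be the corresponding trajectories, controls and times, and set $\sigma_j=\|\nabla y_j\|^2$. By (2.2), the coefficients $\mu_j=u+\sigma_j$ satisfy the hypotheses of Lemma 4.2 uniformly in $j$.

Put $\psi_j=-\mathcal L^{-1}(f/\mu_j)$ and $z_j=y_j-\psi_j$. Then

$$
\partial_t^2z_j=\mu_j\Delta z_j+g_j,\qquad g_j=h_j+\mu_j\chi\psi_j-\partial_t^2\psi_j,
$$

and $g_j-h_j$ is bounded in $L^1(0,T_j;H^2)$. The associated functions $W_j$ are bounded in $C([0,T_j];H^1)$.

The values of $\sigma_j$ and $\sigma_j'$ at time $T_j$ are determined by $Y^1$, and their values at time $0$ converge. Hence there are fixed $W^0,W^1\in H^1$ with

$$
W_j(T_j)=W^1,\qquad W_j(0)=W^0+\eta\varphi_j+o(1)\quad\text{in }H^1. \tag{6.1}
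$$

*Step (2): Localization at the trapped rays.* By Lemma 6.1, some ray of $\mu_j$ starts at a point $(x_j,e)$ and stays in $\mathcal S$. We may assume that $x_j\to x_*$. The ray flows are uniformly Lipschitz, and $\operatorname{dist}(\mathcal S,K_\ell)>0$. So for large $j$, all rays of $\mu_j$ that start in a fixed neighborhood of $(x_*,e)$ keep a fixed positive distance from $K_\ell$.

Choose smooth cut-offs $a^{(1)}(x)$ and $a^{(2)}(\xi)$ with sufficiently small supports, equal to one near $x_*$ and near $e$, respectively. Set

$$
a^j(x,\xi)=j^2a^{(1)}(x)\,a^{(2)}(\xi/j).
$$

The symbols $a^j$ are bounded in $S^2$, and the symbols $a^j/j$ are bounded in $S^1$. Let $A^j_t$ be the operators obtained by transport along the rays of $\mu_j$. They are uniformly bounded from $H^2$ to $L^2$, and the operators $A^j_t/j$ are uniformly bounded from $H^1$ to $L^2$. By density,

$$
\sup_t\,j^{-1}\|A^j_tV\|\to0\quad\text{for every }V\in H^1. \tag{6.2}
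$$

*Step (3): The contradiction.* The transported symbols are supported at a fixed distance from $K_\ell$. Thus $A^j_th_j$ is bounded in $L^1(0,T_j;L^2)$ by pseudolocality, and so is $A^j_tg_j$. Lemma 4.2 with $k=1$ gives

$$
\|A^j_0W_j(0)\|\le C\bigl(\|A^j_{T_j}W^1\|+1\bigr).
$$

By (6.1) and (6.2), it follows that $j^{-1}\|A_0^j\varphi_j\|\to0$.

On the other hand, $j^{-1}A^j_0\varphi_j$ is $a^{(1)}$ times a sum of at most four exponentials with bounded coefficients. The differences of their frequencies tend to infinity, and the coefficient of $e^{ik_j\cdot x}$ has modulus at least $1/4$. Hence

$$
\liminf_j j^{-1}\|A_0^j\varphi_j\|\ge\tfrac14\|a^{(1)}\|>0,
$$

which is a contradiction. ∎

## 7 Examples and Controllable Designs

If the normal derivative of $u$ takes both signs along a line, that line cannot bound a ridge. We verify this property with the following observation.

*A sum of two sinusoids with amplitudes at least $A$, and with frequency ratio $1:3$, $1:4$ or $3:4$, takes values $\ge\frac32A$ and values $\le-\frac32A$.*

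Indeed, at the maxima of the faster sinusoid, the phase of the slower one runs through three or four equally spaced points. One of them is within $\pi/3$ of the phase of a maximum. The argument for minima is the same.

### 7.1 Control from Every Open Subset of a Torus

**Corollary 7.1.** Let $\Omega=\mathbb R^2/2\pi\mathbb Z^2$ and let $u$ be given by (1.2). Then statement (2) of Theorem 2.4 holds for every nonempty open set $\omega$. The same is true for all smooth positive coefficients in a $C^1$-neighborhood of $u$.

*Proof.* Write $u=1+\gamma u_*$, where

$$
u_*=\sum_{l\in\{0,1,4\}}|k_l|^{-1}\cos(k_l\cdot x),\qquad k_l=(4,l).
$$

Along a line of direction $e$, the normal derivative of $u_*$ is a sum of three sinusoids with amplitudes $|e^\perp\cdot k_l|/|k_l|$ and frequencies $|e\cdot k_l|$. We show that it takes both signs.

If $e\perp k_l$ for some $l$, one term is a constant of modulus at most one. The other two have amplitudes at least $2^{-1/2}$ and frequencies proportional to $|l'-l|$, $l'\neq l$. The observation applies, and $\frac32\,2^{-1/2}>1$.

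Otherwise the sum has mean zero, so we only need to check that it does not vanish identically.

- If $e_2=0$, the amplitudes are $0$, $17^{-1/2}$ and $2^{-1/2}$, and they cannot cancel.
- If $e$ is parallel to $k_1$ or $k_4$, the three frequencies are distinct and two amplitudes are nonzero.
- In all other cases every amplitude is nonzero. The numbers $e\cdot k_l$ are distinct, so at least one frequency occurs only once.

By compactness there are $c_*,d_*>0$ with the following property:

$$
\text{on every segment of length }d_*,\text{ the normal derivative of }u_*\text{ takes values }\ge c_*\text{ and }\le-c_*. \tag{7.1}
$$

So neither $u$ nor any sufficiently $C^1$-close coefficient has a ridge, and Theorem 2.4 applies. ∎

### 7.2 Control of a Square from Two Corners

**Corollary 7.2.** Let $\Omega=(0,\pi)^2$ with Dirichlet conditions, let $0<|\gamma|<1/3$, and let

$$
u=1+\gamma\sum_{l\in\{0,1,4\}}\cos\bigl((40+l)x_1\bigr)\cos\bigl((40-l)x_2\bigr).
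$$

For a relatively open set $\omega\subset\overline\Omega$, statement (2) of Theorem 2.4 holds if and only if $\omega$ meets all four sides. In particular, arbitrarily small neighborhoods of two opposite corners suffice.

*Proof.* The sides are ridges. It suffices to show that the normal derivative of $u$ takes both signs on every line other than the lines $x_i\in\pi\mathbb Z$, since every ridge then contains a side.

The function $u-1$ is a multiple of $\sum_l(\cos k_l\cdot x+\cos k_l'\cdot x)$, where $k_l=(40+l,40-l)$ and $k_l'=(40+l,l-40)$. We have

$$
k_l\cdot k_m=k'_l\cdot k'_m=3200+2lm,\qquad k_l\cdot k'_m=80(l+m).
$$

By symmetry we may assume that $e_1,e_2\ge0$.

Suppose that $e\perp k_m'$ for some $m$. Up to a common factor, the constant term has modulus at most $3232$. The other two primed terms have amplitudes at least $3200$ and frequencies proportional to $|l-m|$. The unprimed terms contribute at most $1360$ in total. Since $\frac32\cdot3200>3232+1360$, both signs occur. This case includes $e_1=e_2$.

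In all other cases the mean is zero, and we check that the sum does not vanish identically.

If $e_1e_2>0$, the largest frequency is $e\cdot k_0$ or $e\cdot k_4$, and it occurs only once. Its amplitude is nonzero unless $e$ is parallel to $k_4$. In that case the frequency $e\cdot k_1$ occurs only once and has nonzero amplitude.

If $e=(1,0)$, identical vanishing requires $\sin40x_2=\sin39x_2=0$, that is, $x_2\in\pi\mathbb Z$. The case $e=(0,1)$ is the same, with $40$ and $41$. ∎

### 7.3 Density of Controllable Designs

**Corollary 7.3.** Let Assumption 2.1 hold, and in case (D) let $\omega$ meet all four sides. Then $u$ is a limit, uniformly and in $H^1(\Omega)$, of coefficients that satisfy Assumption 2.1 and statement (2) of Theorem 2.4.

*Proof.* In case (D), let $\Omega_0=\Omega$. In case (P), let $\Omega_0$ be an open fundamental parallelogram with a vertex in $\omega$. The plane is tiled by reflected, respectively translated, copies of $\Omega_0$. Every line containing a side of the tiling meets $\omega$. Hence every line in $\mathcal K$ enters a copy of $\Omega_0$ and meets one of its open diagonals.

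Let $O\subset\Omega_0$ be an open neighborhood of the open diagonals, of small measure. By the compactness of $\mathcal K$, there are $d>0$ and $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and the following property. Every line in $\mathcal K$ contains a segment of length $d$ near which the corresponding copy of $\zeta$ equals one.

Fix $A>\|\nabla u\|_\infty/c_*$, and put

$$
u_N=u+\frac AN\,\zeta(x)\,u_*(Nx)\quad\text{in }\Omega_0,
$$

extended evenly or periodically. For large $N$, this function is smooth and positive. By (7.1), its normal derivative then takes both signs on every line in $\mathcal K$. So no ridge of $u_N$ is disjoint from $\omega$. Finally,

$$
\|u_N-u\|_\infty=O(1/N),\qquad\|\nabla(u_N-u)\|\le CA\,|O|^{1/2}+O(1/N).
$$

We first choose $|O|$ small and then $N$ large. ∎

**Remark 7.4.** The controls constructed here pass through very large tensions, and we give no bound on their cost. The proof of sufficiency uses that the rays become straight lines at infinite tension, and that the transversal variable in Lemma 3.1 is one-dimensional. Variable $b$, other domains and dimensions three and higher are not covered.
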